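# Morse Programs on a Ball: A Short Proof of Fujiwara's Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimize $f(x)-u^Tx$ over a closed ball in $R^n$ subject to $g(x)=b+v$, where $f$ is $C^2$, $g:R^n\to R^m$ is $C^{n-m+1}$, and $n>m$. We give a short proof of Fujiwara's theorem that the global optimum value is $C^2$ on an open set containing almost every feasible $(u,v)$. The same argument proves his companion theorem that Morse programs of this form are open and dense in the $C^2$ topology. Beyond elementary analysis, only Sard's theorem and the inverse function theorem are used.

AMS Subject Classification: 90C31, 90C30, 58K05

Key Words: Morse programs, Fritz John conditions, Optimum value function, Genericity

## Significance and Explanation

The global solution of a nonconvex program can jump when the data change, so a sensitivity analysis has to control all competing critical points. For smooth equality constraints on a ball, the relevant degeneracies can all be detected by one continuous function on one compact set. This removes the need to treat each kind of degeneracy separately, or to estimate Lagrange multipliers.

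## Introduction

Fujiwara [5] studied the program

$$(P):\qquad \underset{\|x\|^2\le c}{\text{minimize}}\ \{f(x)\ \text{ subject to }\ g(x)=b\}$$

together with the perturbed programs

$$(P(u,v)):\qquad \underset{\|x\|^2\le c}{\text{minimize}}\ \{f(x)-u^Tx\ \text{ subject to }\ g(x)=b+v\},$$

where $f:R^n\to R$, $g:R^n\to R^m$, $c>0$ and $n\ge m+1$. We reprove both of his main results under his hypotheses $f\in C^2$ and $g\in C^{n-m+1}$. Morse programs are open and dense in the $C^2$ topology (Theorem A). The parameters that give a Morse program with a unique global solution form an open set, this set contains almost every feasible parameter, and the optimum value is $C^2$ on it (Theorem B). The restriction to feasible parameters is tacit in [5] and is necessary.

The proof in [5] uses seven subsequence arguments (in its Lemmas 4–6 and Proposition 8) and an explicit formula for the multipliers. It relies on the methods of the earlier paper [4] for the genericity of the Morse property and of uniqueness. Here the three Morse conditions become a single strict inequality on a compact set, which makes openness immediate. The same compact set prevents new critical points from appearing under perturbation. One gradient formula then gives both smoothness and generic uniqueness. No result of [4] or [5] is used.

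The underlying singularity test is due to Poore and Tiahrt [9], [12], who used it to study bifurcations. The simplification comes from applying it on the whole compact set of normalized multipliers. Other sources are credited in the remarks.

## 1. Preliminaries and Notation

Throughout, $f$ and $g$ are at least $C^2$, and $b,c$ are fixed. Put
$$h(x)=\|x\|^2-c,\qquad D=\{h\le0\},\qquad S=\{h=0\}.$$
The *$C^2$ topology* is that of uniform convergence on $D$ of $f$, $g$ and their first and second derivatives.

A value of a map is *regular* if the derivative is surjective at each of its preimages. A function on a manifold is a *Morse function* if its Hessian in local coordinates is nonsingular at each critical point. In dimension zero, every point is critical and nondegenerate.

We use three standard facts.

**(1.1)** (Sard [10]) Let $X$ be a smooth $k$-dimensional submanifold of a Euclidean space, and let $\phi:X\to R^l$ be $C^r$ with $r\ge\max(1,k-l+1)$. Then almost every point of $R^l$ is a regular value of $\phi$.

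**(1.2)** (Inverse function theorem) A $C^1$ map $R^k\to R^k$ with nonsingular derivative at a point restricts to a $C^1$ diffeomorphism from a neighborhood of that point onto an open set.

**(1.3)** (Lagrange's rule) Let $G:R^n\to R^k$ be $C^2$, let $A=DG(x)$ be surjective, and let $N$ be the level set of $G$ through $x$. Then $x$ is critical for $f|_N$ iff $L=f+\mu^TG$ satisfies $DL(x)=0$ for some $\mu$, which is then unique. This critical point is nondegenerate iff
$$B=\begin{pmatrix}H&A^T\\ A&0\end{pmatrix},\qquad H=D^2L(x),$$
is nonsingular.

To verify (1.3), note that $T_xN=\ker A$ and that $A^T$ maps $R^k$ isomorphically onto $(\ker A)^\perp$. This gives the first assertion. Since $f-L$ is constant on $N$ and $DL(x)=0$, the chain rule identifies the Hessian of $f|_N$ with the bilinear form $H$ on $\ker A$. Finally, $(y,\eta)\in\ker B$ means that $y\in\ker A$ and $Hy=-A^T\eta$. So $(y,\eta)\mapsto y$ maps $\ker B$ isomorphically onto the null space of that form.

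## 2. Morse Programs: Definition and a Determinant Test

Let $M=g^{-1}(b)\cap D$ and $\partial M=g^{-1}(b)\cap S$.

**Definition** ([5]). $(P)$ is a *Morse program* if

- (MP1) $b$ is a regular value of $g|_D$ and of $g|_S$;
- (MP2) $f|_M$ and $f|_{\partial M}$ are Morse functions;
- (MP3) no critical point of $f|_M$ lies on $\partial M$.

Let $A(x)$ be the Jacobian of the active constraints, namely $Dg(x)$ if $h(x)<0$ and $D(g,h)(x)$ if $h(x)=0$. Since $Dh\neq0$ on $S$, (MP1) says that $A(x)$ has independent rows for every $x\in M$. When this holds, a *critical point of $(P)$* means a critical point of $f$ on $M\setminus\partial M$ or on $\partial M$. Every global solution is one.

For $t\ge 0$ and $z=(x,\lambda,\nu)\in R^n\times R^m\times R$, define
$$F_t(z)=\big(\,t\nabla f(x)+Dg(x)^T\lambda+\nu\nabla h(x),\ \ g(x)-b,\ \ \nu h(x)\,\big),\qquad F=F_1,$$
and write $DF_t$ for the derivative in $z$. Consider the compact set
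$$K=\{(t,z)\mid x\in D,\ t\ge0,\ t^2+\|\lambda\|^2+\nu^2=1\}.$$

**Definition.** A *Fritz John point* is a point of $K$ with $F_t(z)=0$. It is *nonsingular* if $\det DF_t(z)\ne0$. No sign is imposed on $\nu$.

Put $Y=D\times R^m\times R$. The normalization
$$j(x,\lambda,\nu)=(t,x,t\lambda,t\nu),\qquad t=(1+\|\lambda\|^2+\nu^2)^{-1/2},$$
is a homeomorphism of $Y$ onto the open subset $\{t>0\}$ of $K$. For each fixed $t>0$ we have the identity
$$F_t(x,t\lambda,t\nu)=\operatorname{diag}(tI_n,I_m,t)\,F(x,\lambda,\nu).$$
Hence $j$ matches the zeros of $F$ in $Y$ with the Fritz John points having $t>0$, and the nonsingular zeros with the nonsingular points.

**Lemma 1.**

(a) *(MP1) holds iff no Fritz John point has $t=0$. In that case $z\mapsto x$ is a bijection from the zeros of $F$ in $Y$ onto the critical points of $(P)$.*

(b) *$(P)$ is a Morse program iff every Fritz John point is nonsingular, that is, iff*
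$$\min_K\ \big(\|F_t(z)\|+|\det DF_t(z)|\big)>0. \tag{2.1}$$

*Proof.* A Fritz John point with $t=0$ is exactly a point $x\in M$ together with a normalized linear relation among the rows of $A(x)$. This and (1.3) give (a).

For (b), put $H=tD^2f+\sum_i\lambda_iD^2g_i+\nu D^2h$. At a zero of $F_t$ with $x\in D$, either $h<0$ and $\nu=0$, or $h=0$. In both cases, inspection of the last row gives
$$\det DF_t=\det\begin{pmatrix}H&Dg^T&\nabla h\\ Dg&0&0\\ \nu\nabla h^T&0&h\end{pmatrix}=(h+\nu)\,\det\begin{pmatrix}H&A^T\\ A&0\end{pmatrix}. \tag{2.2}$$

If (MP1) fails, there is a Fritz John point at which the rows of $A$ are dependent. It is singular by (2.2).

If (MP1) holds, we need only examine the zeros of $F$ in $Y$. At such a zero the factor $h+\nu$ vanishes iff $h=\nu=0$. By (1.3), the zeros with $h=\nu=0$ correspond to the critical points of $f|_M$ lying on $\partial M$. So this factor is nonzero at all zeros iff (MP3) holds. Given (MP3), the other factor is nonzero at all zeros iff (MP2) holds, again by (1.3). Q.E.D.

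**Remark.** Lemma 1(b) is a version of the criterion of Poore and Tiahrt [9], [12]. They show that a normalized Fritz John system is singular exactly when linear independence, strict complementarity, or nondegeneracy of the tangential Hessian fails.

## 3. Programs on a Ball: Generic Property

Write $p=(u,v)$. Passing from $(P)$ to $(P(p))$ replaces $F_t$ by $F_t-(tu,v,0)$ and leaves $DF_t$ unchanged. So the Fritz John points of $(P(p))$ with $t>0$ correspond to the solutions of
$$F(z)=(p,0),\qquad z\in Y. \tag{3.1}$$

**Lemma 2.** *If $f\in C^2$ and $g\in C^{n-m+1}$, then $(P(p))$ is a Morse program for almost every $p$.*

*Proof.* By (1.1) applied to $g$ and $g|_S$, (MP1) holds for almost every $v$. By Lemma 1, it remains to show that for almost every $p$ all solutions of (3.1) are nonsingular.

Write $F=(\Phi,\nu h)$, where $\Phi:R^{n+m+1}\to R^{n+m}$ is $C^1$. The hypersurfaces $E_1=\{\nu=0\}$ and $E_2=\{h(x)=0\}$ of $R^{n+m+1}$ meet in a manifold of dimension $n+m-1$. By (1.1), almost every $p$ lies outside $\Phi(E_1\cap E_2)$ and is a regular value of $\Phi|_{E_1}$ and $\Phi|_{E_2}$.

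For such $p$, a solution $z$ of (3.1) lies on exactly one $E_i$. The differential $d(\nu h)=h\,d\nu+\nu\,dh$ then has kernel $T_zE_i$. On this $(n+m)$-dimensional space $D\Phi(z)$ is surjective, hence injective. Thus $\ker DF(z)=0$. Q.E.D.

**Theorem A.** *Among the programs $(P)$ with $f\in C^2$ and $g\in C^{n-m+1}$, the Morse programs form an open and dense set in the $C^2$ topology.*

*Proof.* Convergence of $(f,g)$ in this topology implies uniform convergence of $F_t$ and $DF_t$ on $K$. So (2.1) is an open condition. Density follows from Lemma 2, because $(f-u^Tx,\ g-v)\to(f,g)$ as $p\to0$. Q.E.D.

**Remark.** The use of Sard's theorem with these perturbations goes back to Spingarn and Rockafellar [11], who obtained generic optimality conditions at local minimizers. Jongen, Jonker and Twilt [8] prove openness and density of nondegenerate smooth programs by transversality theory, which the present proof does not need.

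## 4. Programs on a Ball: Sensitivity Analysis

Let $\omega(p)$ be the global optimum value of $(P(p))$, and put
$$Z=\{p\mid (P(p))\text{ is a Morse program}\},$$
$$Z^!=\{p\in Z\mid (P(p))\text{ has exactly one global solution}\},$$
$$Z^0=\{p\mid (P(p))\text{ is infeasible}\}.$$
The set $Z$ is open by (2.1). The set $Z^0$ is open because $g(D)$ is compact. It lies in $Z$ because the Morse conditions are vacuous for an infeasible program.

**Proposition 3.** *Every $\bar p\in Z$ has an open neighborhood $W\subseteq Z$ with $C^1$ maps $z_1,\dots,z_k$ on $W$, where $k\ge0$, such that for each $p\in W$ the points $z_i(p)$ are distinct and are exactly the solutions of (3.1).*

*Proof.* The Fritz John points of $(P(\bar p))$ form a compact set. By Lemma 1 they lie in $j(Y)$ and are nonsingular, so by (1.2) they are isolated. Hence there are finitely many, say $j(\bar z_1),\dots,j(\bar z_k)$.

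Choose disjoint open neighborhoods $U_i\subseteq R^{n+m+1}$ of the $\bar z_i$ on which $F$ is a diffeomorphism. By (2.2) we may take each $U_i$ so small that $h<0$ throughout $U_i$, or $\nu\ne0$ throughout $U_i$. For $p$ near $\bar p$ put
$$z_i(p)=(F|_{U_i})^{-1}(p,0).$$
Since $\nu h=0$ at this point, it lies in $Y$ in either case.

On the compact set $K\setminus\bigcup_i j(U_i\cap Y)$, the map $F_t-(tu,v,0)$ has no zero when $p=\bar p$. It therefore has none when $p$ is near $\bar p$, so (3.1) has no further solutions. Q.E.D.

**Theorem B.** *Let $f\in C^2$ and $g\in C^{n-m+1}$. Then $Z^!$ is open, $\omega$ is $C^2$ on $Z^!$, and almost every $p$ for which $(P(p))$ is feasible belongs to $Z^!$. In particular, $Z^!\cup Z^0$ is open, dense and of full measure in $R^n\times R^m$.*

*Proof.* By Lemma 2, $Z$ has full measure, and it is covered by countably many of the sets $W$ of Proposition 3. So it suffices to work in one such $W$. A feasible program has a global solution by compactness, and this solution is a critical point. Hence $W\subseteq Z^0$ if $k=0$.

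Suppose $k\ge1$, and write $z_i=(x_i,\lambda_i,\nu_i)$. By Lemma 1(a), the $x_i(p)$ are distinct and are all the critical points of $(P(p))$. Therefore on $W$
$$\omega=\min_i w_i,\qquad\text{where } w_i(p)=f(x_i(p))-u^Tx_i(p),$$
and $p\in Z^!$ iff exactly one index attains the minimum.

Differentiating $g(x_i)=b+v$ gives $Dg\,dx_i=dv$. Also $\nu_i\,Dh\,dx_i=0$, because $h(x_i)$ vanishes identically near any $p$ where $\nu_i\ne0$. The first component of (3.1) now yields
$$dw_i=(Df-u^T)\,dx_i-x_i^Tdu=-x_i^Tdu-\lambda_i^Tdv. \tag{4.1}$$

Thus $\nabla w_i=-(x_i,\lambda_i)$ is $C^1$, so $w_i$ is $C^2$. If $i$ is the only minimizing index at $p$, it remains so nearby, and there $\omega=w_i$. Hence $Z^!\cap W$ is open and $\omega$ is $C^2$ on it.

For $i\ne l$, (4.1) also gives $\nabla_u(w_i-w_l)=x_l-x_i\ne0$. So $\{w_i=w_l\}$ is empty or a hypersurface, and has measure zero. These finitely many sets cover $W\setminus Z^!$. Q.E.D.

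**Remark 1.** In [5], $Z^!$ itself is said to be dense in $R^n\times R^m$. For $m\ge1$ the open set $Z^0$ is nonempty, and $\omega=+\infty$ on it. So "unique" must there be read as "at most one", as in Proposition 2 of [5], with differentiability asserted where $\omega$ is finite. That is the statement proved above. By Fubini's theorem it includes the form "for almost every $v$, for almost every $u$" of Corollary 3 of [5].

**Remark 2.** Smoothness of $g$ beyond $C^2$ enters only in the first sentence of the proof of Lemma 2. That appeal to Sard's theorem is inherent in the result, since Theorem B implies that almost every point is a regular value of $g|_D$. The other uses of (1.1) are the easy case $k\le l$.

**Remark 3.** Local inversion of the Kuhn–Tucker equations and the gradient formula (4.1) are classical; see Fiacco and McCormick [3] and Fiacco [2]. The representation $\omega=\min_i w_i$ is the one used in [5]. Proposition 3 follows the "stack of records" argument of [7], carried out on $K$. Separating critical values by a linear perturbation is a familiar device of Morse theory. Fujiwara [6] later treated perturbations in function space, and Drusvyatskiy, Ioffe and Lewis [1] obtained finitely many smooth critical branches for generic semialgebraic problems.
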